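# Competition without Statistical Surprise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schinkel, Tuinstra and Vermeulen (2000) prove that the prices of Bayesian firms that ignore one another converge if there is 'no statistical surprise': the objective law of each firm's sales must be absolutely continuous with respect to its subjective law. We ask which market structures have this property. In our economy demand shocks are independent and normal, and each firm learns the intercept of a linear conjecture from a smooth prior. For any twice continuously differentiable demand system, almost surely either some firm's own sales refute its conjecture, or prices converge to an equilibrium at which the matrix of neglected price effects satisfies an explicit algebraic condition. For linear demand we obtain a necessary and sufficient condition for no statistical surprise. If cross-price effects are symmetric, the matrix must be an orthogonal projection. Without symmetry other solutions appear. For identical market-clearing firms on a connected regular network, exactly half of each firm's rivalries must be mutual, and each firm must compete with more than 28 per cent of all firms. We determine the directed strongly regular graphs on which such firms are never surprised. In one of them, each of six firms competes with two others.

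*Journal of Economic Literature* Classification Numbers: C11, C62, D43, D83, D85.

KEYWORDS: Bayesian learning, Mis-specification, Absolute continuity, Price adjustment, Strongly regular graphs.

## 1. Introduction

A theory of price adjustment without an auctioneer must say what price setters believe. In the tradition of Arrow (1959) and Fisher (1983), each seller treats its own market as a small monopoly and revises its view of that market as sales come in. The sellers are wrong, since their markets are linked. The theory is more convincing if their experience never shows them that they are wrong.

Schinkel, Tuinstra and Vermeulen (2000) build a stability theorem on this idea. Their firms are Bayesian, so each is sure that its beliefs will converge. Their Assumption 4, 'no statistical surprise', says that whatever a firm is sure of does happen. Convergence of prices follows, with no explicit restriction on the structure of demand. The assumption, however, concerns two measures that are both produced by the learning process. It is left open which demand systems satisfy it.

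With continuous priors there are two obstacles. The first is simple. A firm gives probability zero to any particular limit of its estimates, so the economy needs a continuum of equilibria. An indeterminate price level supplies one. The second obstacle is that the rivals are learning too. Their prices move a firm's demand by amounts of order $t^{-1/2}$, and the squares of these amounts just fail to be summable. This paper determines when that movement can be detected.

We study firms that learn the intercept of a linear conjecture under independent normal shocks. The price effects they neglect form a matrix $A$. We call $A$ *silent* if it meets an eigenvalue condition and if every row of $(I-zA)^{-1}$ has length one whenever $|z-1|=1$. For smooth demand we show that, almost surely, either some firm can reject its entire model from its own sales, or prices converge to an equilibrium with a silent matrix. For linear demand we prove that there is no statistical surprise exactly when $A$ is silent and each firm's price takes more than one value on the set of equilibria.

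Silence is restrictive. In a connected market for substitutes with symmetric cross-price effects, it forces all neglected effects to pass through one price index, as in Dixit and Stiglitz (1977). With symmetric effects and correctly perceived own-price slopes, there is always statistical surprise. Yet six firms on a ring road can each be right about their own slope, each ignore two rivals, and never find out.

The absolute continuity hypothesis entered the theory of learning in games with Kalai and Lehrer (1993). Nachbar (1997) and Miller and Sanchirico (1999) explain why it is demanding there. Closest to our question are Bray and Savin (1986), who use simulations to ask whether learners in a cobweb market would notice their mis-specification. Cho and Kasa (2015) let agents test and replace their models. Work on sellers who omit competitors, including Cooper, Homem-de-Mello and Kleywegt (2015), Baek, Farias and Wu (2026) and Wu and Zeevi (2026), concerns the prices that are reached. We know of no earlier necessary and sufficient condition on demand for absolute continuity among interacting learners with continuous priors.

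Several ingredients have a history of their own. The role of the eigenvalue $1/2$ in the speed of learning is known from Marcet and Sargent (1995). Related recursions on networks are studied by Aletti, Crimaldi and Ghiglietti (2017) and by Deshpande, Mossel and Sohn (2022), who obtain agreement and rates of convergence. That a process with drift can be a Brownian motion to someone who sees nothing else is familiar from models of insider trading; see Föllmer, Wu and Yor (1999). Directed strongly regular graphs are due to Duval (1988).

Sections 2 and 3 set out the model and the notions of surprise and refutation. Section 4 rewrites learning in logarithmic time. Section 5 proves that silence is necessary, and Section 6 gives the exact condition for linear demand. Section 7 identifies silent market structures. Two technical proofs are in the appendices.

## 2. The Model

There are $n$ firms. At each date $t=0,1,\ldots$ firm $i$ chooses a price $p_{it}\in\mathbb R$, which may be read as a margin or as a logarithm. It then observes its own demand $x_{i,t+1}$ and nothing else.

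OBJECTIVE DEMAND

Demand is generated by
$$x_{i,t+1}=F_i(p_t)+\sigma_i\varepsilon_{i,t+1},$$
where $F:\mathbb R^n\to\mathbb R^n$ is twice continuously differentiable and $\sigma_i>0$. The shocks are standard normal and independent across firms and dates. We call demand *linear* if $F$ is affine.

PERCEIVED DEMAND

Firm $i$ conjectures that
$$x_{i,t+1}=\theta_i-\beta_ip_{it}+\sigma_i\varepsilon_{i,t+1}.$$
It takes $\beta_i>0$ and $\sigma_i$ as known, and is uncertain about the constant $\theta_i$. The following assumption is maintained throughout.

**Assumption 1.** The prior on $\theta_i$ has finite variance and a positive, continuously differentiable density $\varphi_i$ on $\mathbb R$, with $|(\log\varphi_i)'(\theta)|\le C(1+|\theta|)$ for some constant $C$.

Normal priors, finite mixtures of them and logistic priors all qualify.

EXPECTED PROFITS

Each firm maximizes its current expected payoff. We use only the resulting rule, which we take to be
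$$p_{it}=k_i\,\mathbb E[\theta_i\mid x_{i1},\ldots,x_{it}],\qquad k_i>0.$$
A *monopolist*, with payoff $p_ix_i$, has $k_i=1/(2\beta_i)$. A *dealer*, for whom $x_i$ is excess demand and the payoff is $-x_i^2$, has $k_i=1/\beta_i$.

**Remarks.** Optimal decisions are unique, conjectured densities are positive, and $\theta_i$ is identified at every price. These are Assumptions 1–3 of Schinkel, Tuinstra and Vermeulen. We depart from their setting in that our spaces are not compact, and we do not rely on their theorems. ◁

## 3. Information processing and statistical surprise

Put $y_{i,t+1}=(x_{i,t+1}+\beta_ip_{it})/\sigma_i$. A firm's prices are functions of its own past, so its $x$-history and its $y$-history determine each other. We work with the latter. Given $\vartheta=\theta_i/\sigma_i$, the firm believes the $y_{it}$ to be independent $N(\vartheta,1)$ variables. Denote this law by $P_\vartheta$.

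Let $m_{it}$ be the posterior mean of $\theta_i/\sigma_i$, so that $p_{it}=k_i\sigma_im_{it}$. Objectively,
$$y_{t+1}=G(m_t)+\varepsilon_{t+1},\qquad G_i(m):=\frac{F_i(p)+\beta_ip_i}{\sigma_i}\quad\text{with }p_j=k_j\sigma_jm_j. \tag{1}$$
Write $\bar y_t$ for the average of $y_1,\ldots,y_t$. The following estimate is proved in Appendix A.

**Lemma 1.** *There are constants $C$ and $t_0$ such that $|m_t-\bar y_t|\le C(1+|\bar y_t|)/t$ for all $t\ge t_0$ and all histories.*

SURPRISE AND REFUTATION

Let $\rho_i$ be the objective law of $(y_{it})_{t\ge1}$. Let $\lambda_i$ be its subjective law, the mixture of the $P_\vartheta$ under the prior.

**Definition 1.** There is *no statistical surprise* if $\rho_i$ is absolutely continuous with respect to $\lambda_i$ for every $i$.

A surprised firm might blame its prior and keep its model. We therefore also need a stronger notion. For one firm's history with convergent averages, put
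$$\zeta_i(s):=e^{s/2}\big(\bar y_{i,\lfloor e^s\rfloor}-\bar y_{i,\infty}\big),\qquad s\ge0 .$$

**Definition 2.** The history of firm $i$ is *credible* if its averages converge, $\zeta_i(s)=O(s)$, and
$$\lim_{S\to\infty}\frac1S\int_0^S\zeta_i(s)\zeta_i(s+u)\,ds=e^{-u/2}\quad\text{for every rational }u\ge0. \tag{2}$$
Otherwise the history *refutes* the firm's conjecture.

Lemma 3 below shows that the refuting histories have probability zero under every $P_\vartheta$. No change of prior can account for them.

EQUILIBRIUM AND FEEDBACK

An *equilibrium* is a vector $m$ with $G(m)=m$. It describes point beliefs under which every firm predicts its demand correctly at the prices chosen. The *feedback matrix* at $m$ is $A=DG(m)$, that is,
$$A_{ij}=\frac{k_j\sigma_j}{\sigma_i}\,\Gamma_{ij},\qquad \Gamma_{ij}:=\frac{\partial F_i}{\partial p_j}+\beta_i\delta_{ij}. \tag{3}$$
The matrix $\Gamma$ collects the price effects that firms neglect. In particular, $A_{ii}=0$ means that firm $i$ is right about its own slope.

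**Definition 3.** A real $n\times n$ matrix $A$ is *silent* if

(S1) every eigenvalue either has real part below $1/2$, or equals $1$ and is semisimple; and

(S2) for every complex $z$ with $|z-1|=1$, every row of $(I-zA)^{-1}$ has Euclidean norm one.

The nonzero points of this circle are $z=1/(\tfrac12+\mathrm i\omega)$ with $\omega\in\mathbb R$. Hence (S1) guarantees that the inverse exists. On the circle we have $z+\bar z=|z|^2$.

## 4. Learning dynamics

Write $\varepsilon_t=B_t-B_{t-1}$ for a standard Brownian motion $B$ in $\mathbb R^n$, and interpolate cumulative observations by
$$Y_t:=\int_0^tG(m_{\lfloor r\rfloor})\,dr+B_t. \tag{4}$$
At integer dates $Y_t/t=\bar y_t$. We shall use the standard fact that, almost surely, the oscillation of $B$ on $[t,t+1]$ is $O(\log t)$.

LOGARITHMIC TIME

The process $X_s:=e^{-s/2}B_{e^s}$, $s\in\mathbb R$, is stationary, Gaussian and ergodic. Its covariance at lag $u$ is $e^{-|u|/2}I$, and
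$$e^{-|u|/2}=\frac1{2\pi}\int\frac{e^{\mathrm i\omega u}}{\omega^2+1/4}\,d\omega . \tag{5}$$
Moreover $X_s=\int_{-\infty}^se^{-(s-r)/2}dW_r$, where $dW_r=e^{-r/2}dB_{e^r}$ is again a standard Brownian differential.

Call a matrix $A$ *split* if none of its eigenvalues has real part $1/2$. For such a matrix let $\Pi_A$ be the spectral projection belonging to the eigenvalues with real part above $1/2$. Then (S1) says precisely that $A$ is split and $(A-I)\Pi_A=0$. Define
$$g_A(s):=\begin{cases}e^{(A-I/2)s}(I-\Pi_A),&s>0,\\ -e^{(A-I/2)s}\,\Pi_A,&s<0,\end{cases}\qquad h_A:=Ag_A,\qquad Z^A:=X+h_A*X .$$
The kernel $g_A$ decays exponentially in both directions. The contour formula for spectral projections shows that, near any split matrix, $\Pi_A$ is Lipschitz in $A$ and
$$\|g_A(s)-g_{A'}(s)\|\le Ce^{-c|s|}\|A-A'\| \tag{6}$$
for some $C,c>0$.

Since $g_A$ jumps by $I$ at zero, the function $U=Z^A-X$ solves
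$$U'=(A-I/2)U+AX. \tag{7}$$
With $\hat f(\omega)=\int e^{-\mathrm i\omega s}f(s)\,ds$ and $z=1/(\tfrac12+\mathrm i\omega)$ we have
$$\hat g_A(\omega)=z(I-zA)^{-1},\qquad I+\hat h_A(\omega)=(I-zA)^{-1}. \tag{8}$$
Comparing the transforms of the kernels gives, for each fixed $A$ and $s$,
$$Z^A_s=\int g_A(s-r)\,dW_r\quad\text{almost surely}. \tag{9}$$
Thus $(I-\Pi_A)Z_s^A$ depends only on shocks before time $e^s$, and $\Pi_AZ^A_s$ only on later shocks.

The feedback matrix at the limit of learning is random. We therefore need an ergodic theorem with one null set for all filters. The next lemma, in the spirit of Wiener (1930), is proved in Appendix B. By a *filter* we mean a measure on $\mathbb R$, with values in the complex row vectors, that consists of finitely many atoms at rational points and an exponentially decaying density.

**Lemma 2.** *Almost surely, $|X_s|=O(1+|s|)$ and, simultaneously for all filters $\kappa,\kappa'$,*
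$$\lim_{S\to\infty}\frac1S\int_0^S(\kappa*X)_s\,\overline{(\kappa'*X)_s}\,ds=\frac1{2\pi}\int\frac{\hat\kappa(\omega)\,\hat\kappa'(\omega)^*}{\omega^2+1/4}\,d\omega .$$

**Lemma 3.** *For every $\vartheta$, the credible histories have $P_\vartheta$-probability one.*

**Proof.** Realize $P_\vartheta$ by $y_{it}=\vartheta+B_{it}-B_{i,t-1}$. Then $\bar y_{it}\to\vartheta$ and $\zeta_i(s)=X_{is}+o(1)$. Apply Lemma 2 to two point masses and use (5). ◁

## 5. The nature of unrefuted limits

Our first result needs no assumption on the number or the stability of equilibria.

**Theorem 1.** *Almost surely, either some firm's history refutes its conjecture, or $m_t$ converges to an equilibrium whose feedback matrix is silent.*

**Proof.** Discard the null sets of Section 4 and consider the event $E$ that all $n$ histories are credible. On $E$ the averages $\bar y_t$ have a limit $m_\infty$, and $m_t\to m_\infty$ by Lemma 1. Averaging (1) gives $G(m_\infty)=m_\infty$. Let $A=DG(m_\infty)$.

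*Step 1. Linearization.* Put $Z_s=e^{s/2}(e^{-s}Y_{e^s}-m_\infty)$ and $U=Z-X$. The drift in (4) is bounded, so
$$Z_s=\zeta(s)+O(se^{-s/2}).$$
In particular $Z_s$ and $U_s$ are $O(s)$. By (4),
$$U_s=e^{-s/2}\int_0^{e^s}\big(G(m_{\lfloor r\rfloor})-m_\infty\big)\,dr .$$
Lemma 1 gives $m_{\lfloor e^s\rfloor}-m_\infty=e^{-s/2}\zeta(s)+O(e^{-s})$. Differentiating $U$ and expanding $G$ at $m_\infty$, we find that almost everywhere
$$U'=(A-I/2)U+AX+\eta,\qquad \eta_s=O(s^2e^{-s/2}). \tag{10}$$

*Step 2. The matrix $A$ is split.* Write $[f]^2=\limsup_{S}\frac1S\int_0^S|f|^2ds$. By (2) and Lemma 2 we have $[Z]=[X]=\sqrt n$, so $[U]\le2\sqrt n$.

Suppose $wA=aw$ for a complex unit row vector $w$ and $a=\frac12+\mathrm i\omega_0$. For $\epsilon>0$ let $f_\epsilon(s)=e^{(\mathrm i\omega_0-\epsilon)s}\mathbf 1_{s>0}$. By (10), $u=wU$ satisfies
$$u'=(\mathrm i\omega_0-\epsilon)u+\epsilon u+a\,wX+w\eta .$$
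Variation of constants yields
$$a\,(f_\epsilon*wX)_s=u_s-\epsilon\int_0^sf_\epsilon(s-r)u_r\,dr+o(1).$$
Since $\epsilon\int|f_\epsilon|=1$, Young's inequality gives $[f_\epsilon*wX]\le2[u]/|a|\le8\sqrt n$ for every $\epsilon$. On the other hand, by Lemma 2,
$$[f_\epsilon*wX]^2=\frac1{2\pi}\int\frac{d\omega}{\big((\omega-\omega_0)^2+\epsilon^2\big)(\omega^2+1/4)},$$
which tends to infinity as $\epsilon\downarrow0$. This is a contradiction.

*Step 3. Condition (S2) holds.* The function $g_A*(AX+\eta\mathbf 1_{s>0})$ is a second solution of (10) with polynomial growth. Its difference from $U$ solves the homogeneous equation and grows at most polynomially. As $A$ is split, the difference tends to zero. Also $g_A*(\eta\mathbf 1_{s>0})\to0$. Hence
$$\zeta(s)=Z^A_s+o(1). \tag{11}$$
Let $N_i(\omega)$ be the squared norm of row $i$ of $I+\hat h_A(\omega)$. Apply Lemma 2 to row $i$ of $\delta_0I+h_A$ and its translate by a rational $u$. Together with (2) and (11) this gives
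$$\frac1{2\pi}\int\frac{e^{\mathrm i\omega u}N_i(\omega)}{\omega^2+1/4}\,d\omega=e^{-|u|/2}.$$
The identity extends to all real $u$ by continuity. By (5) and uniqueness of Fourier transforms, $N_i\equiv1$. In view of (8) this is (S2).

*Step 4. Condition (S1) holds.* The idea, familiar from results on avoidance of unstable points (Pemantle, 1990), is that the past cannot match a nondegenerate function of future shocks. For a split matrix $A'$ put
$$\Phi_s(A'):=(A'-I)\Pi_{A'}Z^{A'}_s .$$
By (9) and continuity in $A'$, the whole family $\Phi_s(\cdot)$ is independent of the past of $B$ at time $e^s$. Each $\Phi_s(A')$ is Gaussian with total variance
$$V(A')=\int_0^\infty\big\|(A'-I)e^{-(A'-I/2)r}\Pi_{A'}\big\|_F^2\,dr,$$
where $\|\cdot\|_F$ is the Frobenius norm. The function $V$ is continuous on the open set of split matrices, and it vanishes exactly where (S1) holds.

With $t=\lfloor e^s\rfloor$ define
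$$A_s:=DG(\bar y_t),\qquad \xi_s:=e^{s/2}\big(G(\bar y_t)-\bar y_t\big).$$
Both are known at time $e^s$. On $E$ we have $\xi_s=(A-I)\zeta(s)+o(1)$, so (11) gives $\Pi_A\xi_s-\Phi_s(A)\to0$. Further, $\|A_s-A\|=O(se^{-s/2})$ and $\xi_s=O(s)$. By (6), $\Phi_s$ is Lipschitz near $A$ with constant $O(s)$. Therefore, on $E$, the matrix $A_s$ is eventually split and
$$\Delta_s:=\Pi_{A_s}\xi_s-\Phi_s(A_s)\longrightarrow0 .$$

Fix $\delta,\epsilon>0$. Condition on a past in which $A_s$ is split and $V(A_s)>\delta$. Some coordinate of $\Delta_s$ is then normal with variance above $\delta/n$, so $|\Delta_s|<\epsilon$ has conditional probability at most $\epsilon\sqrt{n/\delta}$. Fatou's lemma along integer $s$ gives
$$\Pr\big(E\cap\{V(A)>\delta\}\big)\le\epsilon\sqrt{n/\delta}.$$
Let $\epsilon\downarrow0$ and then $\delta\downarrow0$. It follows that $V(A)=0$ almost surely on $E$. ◁

**Corollary 1.** *If there is no statistical surprise, then $m_t$ converges almost surely to an equilibrium whose feedback matrix is silent and has $1$ as an eigenvalue.*

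**Proof.** By Lemma 3 the refuting histories are $\lambda_i$-null, hence $\rho_i$-null, and Theorem 1 applies. Equilibria at which $I-A$ is invertible are isolated, so there are at most countably many. Under $\lambda_1$ the limit $\bar y_{1,\infty}$ has a density. It therefore avoids any given countable set $\rho_1$-almost surely. ◁

## 6. An objective condition for no statistical surprise

For linear demand the feedback matrix is constant, and Theorem 1 has a converse. Let $\mathcal E$ be the set of equilibria. Call firm $i$'s price *indeterminate* if $m_i$ takes more than one value on $\mathcal E$.

**Theorem 2.** *Let demand be linear.*

*(a) If $\mathcal E$ is empty or $A$ is not silent, then almost surely some firm's history refutes its conjecture.*

*(b) Suppose $m^*\in\mathcal E$ and $A$ is silent. If firm $i$'s price is indeterminate, then $\rho_i$ is equivalent to $\lambda_i$. Otherwise $\rho_i$ is equivalent to $P_{m_i^*}$ and singular with respect to $\lambda_i$.*

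*Consequently, there is no statistical surprise if and only if $A$ is silent and every firm's price is indeterminate.*

We use the following form of Girsanov's theorem (Jacod and Shiryaev, 2003, Chapter IV, Section 4). Consider the laws of solutions on $[1,\infty)$ of $dY=b_t(Y)dt+dB$ and $dY=b^*_t(Y)dt+dB$. Suppose the drifts are non-anticipating and locally bounded along each path, and the initial laws are equivalent. If $\int_1^\infty|b_t-b_t^*|^2dt<\infty$ almost surely under both laws, then the two laws are equivalent.

**Proof.** Part (a) follows from Theorem 1, and the last statement follows from (a) and (b). For (b), write $\Pi=\Pi_A$. By (S1), $\mathcal E=m^*+\operatorname{range}\Pi$.

*Step 1. A comparison economy.* Let $\Theta$ be independent of $B$, with a nondegenerate normal distribution on $\mathcal E$. If $\mathcal E$ is a point, let $\Theta=m^*$. Define
$$\Theta':=\Theta-\Pi Z_0^A\in\mathcal E,\qquad Y_t^*:=t\,\Theta'+\sqrt t\,Z^A_{\log t},\qquad t\ge1. \tag{12}$$
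By (7), the derivative of $Y^*_t-B_t$ is $\Theta'+t^{-1/2}AZ^A_{\log t}=G(Y_t^*/t)$. Thus
$$dY^*_t=G(Y_t^*/t)\,dt+dB_t .$$
The initial value is $Y_1^*=\Theta+(I-\Pi)Z_0^A$. By (9) it is independent of the increments of $B$ after time 1, and its second term is a nondegenerate normal vector in $\ker\Pi$. So $Y_1^*$ has a positive density on $\mathbb R^n$, as does $Y_1=G(m_0)+B_1$.

*Step 2. The laws of $Y$ and $Y^*$ are equivalent.* By (12), $Y_t^*/t$ is almost surely bounded. We check that $\bar y_t$ is bounded as well.

The matrix $A-I$ vanishes on $\operatorname{range}\Pi$, and its eigenvalues on $\ker\Pi$ have negative real parts. Hence there is an inner product with $\langle x,(A-I)x\rangle\le0$ for all $x$. In the associated norm, $\|I+(A-I)/t\|\le1+Ct^{-2}$. Now $d_t=\bar y_t-m^*$ satisfies
$$d_{t+1}=\Big(I+\frac{A-I}{t+1}\Big)d_t+\frac{A(m_t-\bar y_t)}{t+1}+\frac{\varepsilon_{t+1}}{t+1}.$$
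By Lemma 1, for $t\ge t_0$,
$$\mathbb E\big[1+\|d_{t+1}\|^2\mid y_1,\ldots,y_t\big]\le(1+C't^{-2})\big(1+\|d_t\|^2\big).$$
The factors have a finite product. The supermartingale convergence theorem therefore shows that $d_t$ is almost surely bounded.

Under either law, then, the averages and the drift are bounded, and the path oscillates by $O(\log t)$ on $[t,t+1]$. The posterior mean $m_t$ is a function of $t$ and $Y_t$. As functionals of the path, the two drifts differ by
$$A\big(m_{\lfloor t\rfloor}-Y_t/t\big)=O(\log t/t),$$
where Lemma 1 is used again. This is square integrable, so the laws are equivalent. The same then holds for the laws of their $i$-th coordinates at integer dates.

*Step 3. One firm's view.* By (S2), (8) and (5), the centred stationary Gaussian process $Z_i^A$ has covariance $e^{-|u|/2}$. Hence $\tilde B_t:=\sqrt t\,Z^A_{i,\log t}$ is a standard Brownian motion, and
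$$Y_{it}^*=t\,\Theta_i'+\tilde B_t .$$
Suppose firm $i$'s price is indeterminate. Given $B$, the variable $\Theta_i'$ is normal with positive variance. So, given $\tilde B$, it has an everywhere positive density. The law of $(\Theta_i',\tilde B)$ is therefore equivalent to the product of the prior on $\theta_i/\sigma_i$ and Wiener measure. Under that product the firm's history has law $\lambda_i$.

If the price is not indeterminate, then $\Theta_i'=m_i^*$ and the history has law $P_{m_i^*}$. This law is concentrated on the $\lambda_i$-null event $\bar y_{it}\to m_i^*$. ◁

Within the class allowed by Assumption 1, the priors play no part in the criterion. Whether firms are surprised is decided by the structure of the market.

## 7. Silent market structures

We begin with three consequences of silence.

**Lemma 4.** *Let $A$ be silent, let $\Pi=\Pi_A$, and let $h_i$ be row $i$ of $h_A$. Then for every $i$:*

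*(a) as rational functions of $\tau$,*
$$\big[(\tau I-A)^{-1}((1-\tau)I-A^\top)^{-1}\big]_{ii}=\frac1{\tau(1-\tau)};$$

*(b)* $(AA^\top)_{ii}=2(A^2)_{ii}-A_{ii}$;

*(c)* $\int|h_i(s)|^2ds=2\Pi_{ii}-A_{ii}$.

**Proof.** For $\operatorname{Re}\tau=1/2$ we have $\bar\tau=1-\tau$, and (a) is (S2) with $z=1/\tau$. Rational functions that agree on a line are equal.

Near $z=0$ the squared norm of row $i$ of $(I-zA)^{-1}$ is
$$1+A_{ii}(z+\bar z)+(A^2)_{ii}(z^2+\bar z^2)+(AA^\top)_{ii}|z|^2+O(|z|^3).$$
On the circle, $z+\bar z=|z|^2$ and $z^2+\bar z^2=|z|^4-2|z|^2$. The coefficient of $|z|^2$ must vanish, which is (b).

By (8), condition (S2) reads $2\operatorname{Re}\hat h_{ii}+|\hat h_i|^2=0$. Inverting the Fourier transform gives, for $u>0$,
$$h_{ii}(u)+h_{ii}(-u)+\int h_i(s+u)\,h_i(s)^\top ds=0 .$$
Since $A\Pi=\Pi$, we have $h_A(0+)=A-\Pi$ and $h_A(0-)=-\Pi$. Letting $u\downarrow0$ gives (c). ◁

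SYMMETRIC CROSS-PRICE EFFECTS

Demand that derives from a quasi-linear consumer has a symmetric Jacobian. This case can be classified completely. Call the market *connected* if $n\ge2$ and $A$ is irreducible.

**Theorem 3.** *Suppose $DF$ is symmetric at the prices considered. Then $A$ is silent if and only if it is an orthogonal projection.*

*If in addition the market is connected and $\partial F_i/\partial p_j\ge0$ for $i\ne j$, then $A$ is silent if and only if $k_i\sigma_i^2$ is the same for all firms and $\Gamma=bb^\top$ for a positive vector $b$ with $\sum_ik_ib_i^2=1$.*

**Proof.** If $A$ is an orthogonal projection, then (S1) holds and $I-zA=(I-A)+(1-z)A$ is unitary on the circle. So $A$ is silent.

Conversely, by (3) we can write $A=L\tilde AL^{-1}$, with $\tilde A$ symmetric and $L$ positive diagonal. Let $E_a$ be the eigenprojections of $\tilde A$. Multiply Lemma 4(a) by $L_{ii}^{-2}$ and sum over $i$. With $q=\tau(1-\tau)$ the result is
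$$\sum_a\frac{\operatorname{tr}(E_aL^{-2})}{q-a(1-a)}=\frac{\operatorname{tr}L^{-2}}{q}.$$
All numerators are positive, so no poles cancel. Every eigenvalue is therefore $0$ or $1$, and $A^2=A$. Lemma 4(b) now gives $\operatorname{tr}AA^\top=\operatorname{tr}A^2$. Hence
$$\|A-A^\top\|_F^2=2\operatorname{tr}AA^\top-2\operatorname{tr}A^2=0 .$$

Under the additional hypotheses the projection $A$ is nonnegative and irreducible. By the Perron–Frobenius theorem, $A=vv^\top$ for a positive unit vector $v$. By (3), $A_{ij}=k_j\sigma_j^2\,\Gamma_{ij}/(\sigma_i\sigma_j)$. Symmetry of both $A$ and $\Gamma$ forces $k_j\sigma_j^2$ to be constant. Then $\Gamma=bb^\top$ with $b_i=v_i/\sqrt{k_i}$. Reversing this computation proves the converse. ◁

**Example 1.** Let $n\ge2$ dealers face
$$F_i(p)=-\beta_i(p_i-\bar p),\qquad \bar p=\sum_j\beta_jp_j\Big/\sum_j\beta_j .$$
Each dealer treats the index $\bar p$ as an unknown constant. The equilibria are the uniform price vectors, so all prices are indeterminate. Here $\Gamma=bb^\top$ with $b_i=\beta_i/(\sum_j\beta_j)^{1/2}$, and $\sum_ik_ib_i^2=1$. By Theorems 2 and 3, there is no statistical surprise if and only if the variances $\sigma_i^2$ are proportional to the $\beta_i$. ◁

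The dealers in this example overlook their own weight in the index. Under symmetry, some such error about the own slope is indispensable.

**Corollary 2.** *Suppose that at every equilibrium each firm is right about its own slope.*

*(a) Almost surely, if $m_t$ converges to an equilibrium at which $I-A$ is invertible and $A\ne0$, then some firm's history refutes its conjecture.*

*(b) If $DF$ is symmetric at every equilibrium, there is statistical surprise.*

**Proof.** If $A$ is silent and $I-A$ is invertible, then $\Pi_A=0$. With a zero diagonal, Lemma 4(c) gives $h_A=0$, and so $A=0$. Thus (a) follows from Theorem 1. A projection with zero diagonal has trace zero, so it does not have the eigenvalue 1. Thus (b) follows from Corollary 1 and Theorem 3. ◁

LOCAL COMPETITION

We now drop symmetry and suppose that $A\ge0$ entrywise. This means that goods are substitutes and that no firm underestimates the sensitivity of its demand to its own price. Let $R_i=\{j:A_{ij}>0\}$.

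In a connected market, let $v$ and $w$ be the positive right and left Perron vectors of $A$, scaled so that $w^\top v=1$. We call $\alpha_j=v_jw_j$ the *influence* of firm $j$. Influences sum to one. If $A$ is a stochastic matrix, they form its stationary distribution.

**Theorem 4.** *If the market is connected and $A\ge0$ is silent, then $\sum_{j\in R_i}\alpha_j>0.28$ for some firm $i$.*

**Proof.** If $\Pi_A=0$, then Lemma 4(c) gives $A=0$, which is excluded. So 1 is an eigenvalue. By (S1) it is the Perron root, and $\Pi_A=vw^\top$. The matrix $Q_{ij}=A_{ij}v_j/v_i$ is stochastic.

Choose $i$ to minimize $r_j=w_j/v_j$. Let $e_i$ be the $i$-th unit vector, and consider the row vector
$$\nu(s):=e_i^\top Qe^{Qs}-e^s\alpha^\top ,$$
whose entries sum to zero. For $s>0$ we have $h_{ij}(s)=e^{-s/2}\nu_j(s)v_i/v_j$. For $s<0$ we have $h_{ij}(s)=-e^{s/2}v_iw_j$. Insert these in Lemma 4(c), divide by $v_i^2$, and use $A_{ii}\ge0$. This gives
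$$2r_i\ \ge\ \sum_j\alpha_jr_j+\int_0^\infty e^{-s}\sum_jr_j\frac{\nu_j(s)^2}{\alpha_j}\,ds .$$
Since $r_j\ge r_i$ for all $j$,
$$1\ \ge\ \int_0^\infty e^{-s}\sum_j\frac{\nu_j(s)^2}{\alpha_j}\,ds . \tag{13}$$

Let $q=\sum_{j\in R_i}\alpha_j$. We may assume $q<1$. As $Qe^{Qs}\ge Q$ entrywise, the entries of $\nu(s)$ on $R_i$ sum to at least $1-qe^s$. Apply the Cauchy–Schwarz inequality on $R_i$ and on its complement. For $s\le\log(1/q)$ it bounds the sum in (13) below by $(1-qe^s)^2/(q(1-q))$. Therefore
$$q(1-q)\ \ge\int_0^{\log(1/q)}e^{-s}(1-qe^s)^2ds=(1-q)+q(1-q)-2q\log(1/q).$$
This says that $q+2q\log(1/q)\ge1$. The left side is increasing on $(0,0.28]$ and is below $0.993$ at $0.28$. Hence $q>0.28$. ◁

NETWORKS OF DEALERS

A *regular network* is a 0–1 matrix $M$ with zero diagonal and with all row and column sums equal to $d\ge1$. We call $j$ a *rival* of $i$ if $M_{ij}=1$. Place identical dealers on it, with $\beta_i=\sigma_i=1$ and
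$$F_i(p)=\frac1d\sum_jM_{ij}p_j-p_i .$$
Goods are substitutes, only relative prices matter, and every dealer is right about its own slope. The feedback matrix is $A=M/d$. Uniform price vectors are equilibria, so all prices are indeterminate.

Let $J$ be the all-ones matrix. Following Duval (1988), the network is *strongly regular* if
$$M^2=rI+\ell M+c(J-I-M)$$
for some numbers $r,\ell,c$. Here $r$ counts each firm's mutual rivalries. The numbers $\ell$ and $c$ count the two-step paths from a firm to a rival and to any other firm, respectively.

**Theorem 5.** *Consider identical dealers on a regular network.*

*(a) If there is no statistical surprise, then exactly half of each firm's rivalries are mutual. If the network is also connected, then $d>0.28\,n$.*

*(b) On a strongly regular network there is no statistical surprise if and only if $r=c=d/2$.*

**Proof.** By Theorem 2, no statistical surprise is equivalent to silence of $M/d$.

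(a) Lemma 4(b) reads $d=2(M^2)_{ii}$, which is the first claim. The second is Theorem 4, since all influences equal $1/n$.

(b) Suppose $A$ is silent. By (a), $r=d/2$. We first show that $c>0$. If $c=0$, every path from a firm ends at that firm or at one of its rivals. Since in-degrees equal out-degrees, every arc lies on a cycle. Every rivalry would then be mutual, contradicting $r=d/2$. So $c>0$, the network is connected, and the eigenvalue 1 is simple.

Both $A$ and $A^\top$ preserve the line spanned by $\mathbf 1$ and its complement $\mathbf 1^\perp$. Sum Lemma 4(a) over $i$. The line contributes $1/(\tau(1-\tau))$ to the trace, so $\mathbf 1^\perp$ contributes $(n-1)/(\tau(1-\tau))$. This has a pole at $\tau=0$. As $I-A^\top$ is invertible on $\mathbf 1^\perp$, the matrix $A$ must be singular there. But on $\mathbf 1^\perp$,
$$M^2-(\ell-c)M=(r-c)I .$$
Hence $r=c$.

Conversely, let $r=c=d/2$, so that $M^2=(\ell-c)M+cJ$. Put $\Pi=J/n$, $N=A-\Pi$ and $a=(\ell-c)/d$. Then
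$$N\Pi=\Pi N=0,\qquad N^2=aN .$$
The eigenvalues of $N$ lie in $\{0,a\}$ and $\operatorname{tr}N=-1$. So $a<0$, and (S1) holds. Further,
$$(I-zA)^{-1}=\Big(I-\Pi+\frac{\Pi}{1-z}\Big)+\frac z{1-az}\,N .$$
On the circle the bracket is unitary, and $2\operatorname{Re}\frac z{1-az}=(1-2a)\big|\frac z{1-az}\big|^2$. Row $i$ therefore has squared norm
$$1+\Big|\frac z{1-az}\Big|^2\Big(N_{ii}-2(N^2)_{ii}+(NN^\top)_{ii}\Big).$$
The last factor equals
$$-\frac1n-2\Big(\frac r{d^2}-\frac1n\Big)+\Big(\frac1d-\frac1n\Big)=\frac{d-2r}{d^2}=0 .$$
So (S2) holds as well. ◁

**Example 2.** A ring road has $2K+1$ locations, $K\ge1$, with a dealer on either side of the road at each location. The rivals of one dealer are the $2K$ dealers at the next $K$ locations clockwise. The rivals of the other are those at the next $K$ locations counterclockwise. This is Duval's construction from a regular tournament.

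Let $T$ be the 0–1 matrix of the clockwise relation between locations. Then $T+T^\top=J-I$, and
$$M=\begin{pmatrix}T&T\\T^\top&T^\top\end{pmatrix},\qquad M^2=KJ-M .$$
Thus $d=2K$ and $r=c=K$. By Theorems 2 and 5, every $\rho_i$ is equivalent to $\lambda_i$, for all priors that satisfy Assumption 1. ◁

Each dealer on the ring road believes that its demand intercept is a constant of nature. In fact the intercept is the average price of its rivals, and it moves with their sales. Even an infinite record of the dealer's own demand passes, almost surely, any test that the dealer was sure it would pass. If all rivalries in a regular network are mutual, by contrast, Theorems 2 and 5 show that some dealer's record almost surely refutes its conjecture.

**Remarks.** For $K=1$ each of six dealers has two rivals, so Theorem 4 is false with $1/3$ in place of $0.28$. We have not determined the best constant, nor classified all silent networks. For nonlinear demand we have proved only that silence is necessary. Conjectures with an unknown slope are not covered. There even a correctly specified learner typically ends with a wrong slope, as Kaji, Kandori and Yamamoto (2026) show. ◁

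## APPENDIX A. POSTERIOR MEANS

**Proof of Lemma 1.** Fix a firm and drop its index. Let $\varphi$ be the prior density of $\vartheta=\theta/\sigma$, and let $\psi=(\log\varphi)'$. By Assumption 1, $|\psi(\vartheta)|\le c(1+|\vartheta|)$ for some $c$.

The posterior density is proportional to $\varphi(\vartheta)e^{-tu^2/2}$, where $u=\vartheta-\bar y_t$. Integration by parts under the posterior gives
$$t\,\mathbb Eu=\mathbb E\psi,\qquad t\,\mathbb Eu^2=1+\mathbb E[u\psi].$$
Put $b=1+|\bar y_t|$. Then $|\psi|\le c(b+|u|)$ and $|u\psi|\le c(b^2+2u^2)$. For $t\ge2c+1$ the second identity yields $\mathbb Eu^2\le1+cb^2$. The first then yields
$$|m_t-\bar y_t|=|\mathbb Eu|\le\frac ct\Big(b+\sqrt{1+cb^2}\Big),$$
which is at most a constant times $b/t$. ◁

## APPENDIX B. TIME AVERAGES OF FILTERED NOISE

**Proof of Lemma 2.** The growth bound follows from the law of the iterated logarithm for $B$ at zero and at infinity.

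For each fixed $r$, the ergodic theorem gives almost surely
$$\frac1S\int_0^SX_sX_{s+r}^\top\,ds\longrightarrow e^{-|r|/2}I .$$
By Fubini's theorem, almost surely this holds for every $r$ in a set $D$ that contains the rationals and has a Lebesgue-null complement. The ergodic theorem also gives a finite random constant $C$ with $\int_{-S}^S|X_s|^2ds\le CS$ for all $S\ge1$. Fix a path with these properties. The rest of the argument is deterministic.

Put
$$K_S(u,v):=\frac1S\int_0^SX_{s-u}X_{s-v}^\top\,ds .$$
Then $K_S(u,v)\to e^{-|u-v|/2}I$ whenever $u-v\in D$. For any two filters, this covers $|\kappa|\otimes|\kappa'|$-almost every pair $(u,v)$. For $S\ge1$ the Cauchy–Schwarz inequality gives
$$\|K_S(u,v)\|\le C\sqrt{(1+|u|)(1+|v|)},$$
and this bound is integrable with respect to $|\kappa|\otimes|\kappa'|$.

The average in the lemma equals $\iint\kappa(du)\,K_S(u,v)\,\kappa'(dv)^*$. By dominated convergence it tends to $\iint e^{-|u-v|/2}\kappa(du)\,\kappa'(dv)^*$. Substituting (5) gives the stated formula. ◁
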